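\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bT}{\bm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sym}{\operatorname{Sym}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
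\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Identifiability and Polynomial-Time Reconstruction\\ of the Optimal Transport Cost from Total Costs Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport (OT) assigns to two distributions the least total cost of moving one onto the other. We ask when finitely many such values determine an unknown $N\times M$ cost matrix. The known criterion, due to Gonz\'alez-Sanz, Groppe and Munk, involves exponentially many linear programs. We show that for generic data the problem is governed by one integer, the surplus $\sigma$ in Hall's marriage condition for the supports of the unobserved OT plans. The consistent cost matrices form a set of dimension $\max(0,-\sigma)$, and the cost is unique if $\sigma\ge1$, which can occur with $NM+1$ observations. For $\sigma=0$ there is no efficient criterion unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and for arbitrary data identifiability is $\mathsf{coNP}$-complete. For $\sigma\ge1$ and most rational marginals of polynomial bit length, we reconstruct the cost in polynomial time from sufficiently precise values. Finally, for a generic cost and random marginals, not seeing the plans at most doubles the expected number of observations needed, and this factor is sharp.
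\end{abstract}

\section{Introduction}

Matching markets, migration and trade are commonly modelled by optimal transport (OT). In such models the cost of pairing two types is often the quantity of interest, and it has to be inferred from the outcome. Sometimes only an aggregate outcome is recorded: one knows supply, demand and the total expenditure, but not who was paired with whom.

To fix the setting, let $\Delta_N$ be the set of probability vectors in $\R^N$. For $\mu\in\Delta_N$ and $\nu\in\Delta_M$, let $\Pi(\mu,\nu)$ be the set of nonnegative matrices with row sums $\mu$ and column sums $\nu$. The \emph{total cost} for a cost matrix $c\in\R^{N\times M}$ is
\begin{equation}\label{eq:OT}
\OT_c(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\inner{c}{\pi}
=\max_{f\oplus g\le c}\ \inner{f}{\mu}+\inner{g}{\nu},
\end{equation}
where $(f\oplus g)_{i,j}=f_i+g_j$. Minimizers are \emph{OT plans} and maximizers are \emph{optimal potentials}.

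Inferring $c$ from solutions of \eqref{eq:OT} is the subject of inverse OT \cite{SW}. Most results assume that plans are observed. Recent examples treat regularized plans \cite{BLY,BLS} and bilinear costs with smooth marginals \cite{PPT}. Optimal values on continuous spaces are studied in \cite{GGMcont}. Here the spaces are finite, and the data are $K$ pairs of marginals together with
\begin{equation}\label{eq:obs}
\alpha^{(k)}=\OT_c(\mu^{(k)},\nu^{(k)}),\qquad k\in[K]\coloneqq\{1,\dots,K\}.\tag{OBS}
\end{equation}
A matrix is \emph{consistent} if it gives the same $K$ values. We write $\cC$ for the set of consistent matrices and call $c$ \emph{identifiable} if $\cC=\{c\}$.

The closest earlier work is that of Gonz\'alez-Sanz, Groppe and Munk \cite{GGM}, for whom \eqref{eq:obs} is the first and hardest of six scenarios. Their theorem for it \cite[Section~2.2]{GGM} chooses one vertex from each transport polytope, in all possible ways, and asks that the resulting linear systems have only one solution between them. It holds for all data, but the number of systems is exponential, and it does not indicate which marginals, or how many, will suffice. They suggest, without a proof, that the problem is computationally hard. They obtain a simple rank condition when the plans are observed as well \cite[Section~2.5]{GGM}. We show that, generically, this rank condition with one observation to spare gives identifiability \emph{without} the plans.

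In inverse optimization, fitting prescribed optimal values is known to be $\mathsf{NP}$-hard for linear programs with a constrained objective \cite{AG} and for shortest paths \cite{CH}. Our hardness result concerns uniqueness when a solution is already given, and it survives perturbation of the data. The principle that redundancy turns local into global uniqueness comes from rigidity theory \cite{Hen,Con}; see \cite{Dew} for polyhedral norms. It also appears in recovery from generic linear measurements \cite{TP,BGMV}. The latter theorems do not apply to \eqref{eq:obs}, where each measurement vector is a sparse plan selected by the unknown itself. Our algorithm builds on lattice methods for subset sums \cite{LO,Fri} and regression \cite{HSS,GKZ}. Its first step finds hidden linear relations among the observed numbers, an idea used in \cite{NS,CGT}, and two successive lattice reductions already occur in \cite{NS}.

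\subsection{Summary of main results}

Let $T_1,\dots,T_K\subseteq E\coloneqq[N]\times[M]$ be the supports of the OT plans. Their \emph{surplus}, in the sense of matching theory \cite{LP}, is
\begin{equation}\label{eq:surplus}
\sigma=\sigma(T_1,\dots,T_K)\coloneqq\min_{\emptyset\ne S\subseteq E}\Bigl(\#\{k:T_k\cap S\ne\emptyset\}-\abs{S}\Bigr).
\end{equation}

\paragraph{Identifiability} For every $c$ outside an explicit finite union of hyperplanes, and almost all marginals, $\cC$ has dimension $-\sigma$ if $\sigma<0$, is finite if $\sigma=0$, and equals $\{c\}$ if $\sigma\ge1$ (Theorem~\ref{thm:main}). No assumption is placed on the competing matrices. Theorem~\ref{thm:all} gives a sufficient condition that is valid for every $c$, and Theorem~\ref{thm:sym} treats symmetric costs.

\paragraph{The critical case} Deciding identifiability is $\mathsf{coNP}$-complete, already for $N=2$. Under randomized reductions it remains hard for generic data with $\sigma=0$ (Theorem~\ref{thm:hard}). Thus the one case in which Theorem~\ref{thm:main} does not decide uniqueness has no efficient criterion, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

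\paragraph{Reconstruction} If $\sigma\ge1$, two lattice reductions recover $c$ for most marginals on a sufficiently fine grid (Theorem~\ref{thm:alg}). The entries of $c$ may be arbitrary real numbers. For rational costs and for random costs, polynomially many bits of the data suffice.

\paragraph{Random marginals} For a generic cost and independent marginals with a density, the expected number of total costs needed is at most twice the number needed when the plans are also observed (Theorem~\ref{thm:stat}). The factor two cannot be lowered.

\subsection{Organization of the Work}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:generic} proves the main theorem, and Section~\ref{sec:all} considers arbitrary cost matrices. Hardness and reconstruction follow in Sections~\ref{sec:hard} and~\ref{sec:alg}, symmetric costs in Section~\ref{sec:sym}, and random marginals in Section~\ref{sec:stat}.

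\section{Main Results. Identifiability and Reconstruction of the Cost Matrix}

\subsection{Notation and Preliminary Results}\label{sec:prelim}

Let $N,M\ge2$, $d\coloneqq NM$ and $n\coloneqq N+M-1$. Costs and plans are regarded as vectors in $\R^E=\R^d$. A pair of marginals is recorded as
\[
b=(\mu_1,\dots,\mu_N,\nu_1,\dots,\nu_{M-1})\in\R^n .
\]
These vectors form a polytope $\cB$ of dimension $n-1$, whose \emph{free coordinates} are all those other than $\mu_N$. The marginal constraints read $A\pi=b$, where $A\in\{0,1\}^{n\times d}$ has columns $A_e$, $e\in E$. We normalize potentials by $g_M=0$ and record them as $y\in\R^n$, so that $f\oplus g=A^\top y$.

We use standard facts on network linear programs \cite{BT}. View $E$ as the edge set of the complete bipartite graph on the rows and columns. A \emph{tree} always means a spanning tree $T\subseteq E$. The columns $A_e$, $e\in T$, form an invertible matrix whose inverse has entries in $\{0,\pm1\}$. Padding this inverse with zero rows gives $Z_T\in\Z^{d\times n}$. Thus $Z_Tb$ is the unique solution of $A\pi=b$ supported in $T$, and $Z_T^\top c$ is the unique $y$ with $A^\top y=c$ on $T$.

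The tree $T$ is \emph{optimal} for $(c,b)$ if $Z_Tb\ge0$ and $A^\top Z_T^\top c\le c$. An optimal tree always exists, and then $Z_Tb$ is an OT plan and $Z_T^\top c$ is an optimal potential. In particular, if optimal trees $T_k$ cover $E$, then entrywise
\begin{equation}\label{eq:max}
c=\max_k A^\top Z_{T_k}^\top c .
\end{equation}

For $\bb=(b^{(1)},\dots,b^{(K)})$ and a tuple of trees $\bT=(T_1,\dots,T_K)$, let $P_{\bT}(\bb)$ be the $K\times d$ matrix with rows $(Z_{T_k}b^{(k)})^\top$. With $\alpha=(\alpha^{(k)})_k$, the set $\cC$ is the union of the polyhedra
\begin{equation}\label{eq:pieces}
\cC_{\bT}\coloneqq\{c':P_{\bT}(\bb)c'=\alpha,\ A^\top Z_{T_k}^\top c'\le c'\text{ for all }k\}
\end{equation}
over all $\bT$ with $P_{\bT}(\bb)\ge0$. This is the description in \cite{GGM}, written with trees in place of vertices.

For $e=(i,j)$, the vector $\chi_{T,e}\coloneqq Z_TA_e$ has entries $+1,-1,\dots,+1$ along the path in $T$ from row $i$ to column $j$, and zeros elsewhere. For all $h\in\R^d$,
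\begin{equation}\label{eq:path}
(A^\top Z_T^\top h)_e=\inner{h}{\chi_{T,e}} .
\end{equation}

\begin{definition}\label{def:generic}
A matrix $c$ is \emph{tie-free} if $\inner{c}{\chi_{T,e}}\ne\inner{c}{\chi_{T',e}}$ whenever $\chi_{T,e}\ne\chi_{T',e}$. Marginals $\bb\in\cB^K$ are \emph{generic for $c$} if, for all $\bT$ and $\bT'$, each minor of
\[
\bigl[\,P_{\bT'}(\bb)\mid P_{\bT}(\bb)c\,\bigr]
\]
that is a nonzero polynomial on $\R^{nK}$ is nonzero at $\bb$.
\end{definition}

Tie-free means that different paths from a row to a column have different alternating sums, which excludes finitely many hyperplanes. Each minor above has degree at most $K$ and is homogeneous in each $b^{(k)}$. Since the cone over $\cB$ has interior points, a nonzero minor restricts to a nonzero polynomial in the free coordinates. Hence, for each $c$, the generic marginals form a relatively open set of full measure in $\cB^K$. The $1\times1$ minors show that for such marginals $Z_Tb^{(k)}$ has support exactly $T$.

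For rational marginals we will use the Schwartz--Zippel bound \cite{Sch}: a nonzero polynomial of degree at most $K$ vanishes on at most a fraction $K/s$ of a product grid with $s$ values per coordinate.

\begin{lemma}\label{lem:tiefree}
If $c$ is tie-free and $T$ is optimal for $(c,b)$, then $Z_Tb$ is the only OT plan, and $T$ stays optimal for all costs near $c$.
\end{lemma}
\begin{proof}
For $e\notin T$, compare $T$ with a tree containing $e$. By \eqref{eq:path}, the inequality $(A^\top Z_T^\top c)_e\le c_e$ is strict. It therefore persists near $c$, and by complementary slackness every OT plan is supported in $T$.
\end{proof}

The next lemma is the usual link between matchings and generic rank \cite{Edm}.

\begin{lemma}\label{lem:hall}
If $\sigma(\bT)\ge0$, then some $d\times d$ minor of $P_{\bT}$ is a nonzero polynomial. If $\sigma(\bT)\ge1$, this remains true after deleting any one row.
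\end{lemma}
\begin{proof}
Hall's theorem gives distinct indices $k(e)$ with $e\in T_{k(e)}$, $e\in E$. For $b^{(k(e))}=A_e$, row $k(e)$ is the unit vector at $e$. Deleting one tree lowers the surplus by at most one.
\end{proof}

Call a row of a matrix \emph{redundant} if it is a linear combination of the other rows. Our main tool is a form of a classical observation on spaces of matrices of bounded rank \cite{Fla}. It turns one redundant scalar equation into $n$ equations.

\begin{lemma}\label{lem:key}
Let $Y_1,\dots,Y_K\in\R^{n\times m}$, and let $G(\bb)$ have rows $(b^{(k)})^\top Y_k$. Suppose that the rank of $G$ attains its maximum over $\R^{nK}$ at $\bb$. If $G(\bb)v=0$ and row $k$ of $G(\bb)$ is redundant, then $Y_kv=0$.
\end{lemma}
\begin{proof}
Choose $\omega$ with $\omega^\top G(\bb)=0$ and $\omega_k=1$. For $\beta\in\R^n$, let $G_t$ arise by replacing $b^{(k)}$ with $b^{(k)}+t\beta$. By maximality, $\rank G_t$ is constant near $t=0$. So there are $v_t\in\ker G_t$ with $v_t\to v$ as $t\to0$. Now
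\[
0=\omega^\top G_tv_t=t\,\beta^\top Y_kv_t .
\]
Dividing by $t$ and letting $t\to0$ gives $\beta^\top Y_kv=0$ for every $\beta$.
\end{proof}

\subsection{Identifiability from Total Costs Alone}\label{sec:generic}

\begin{theorem}\label{thm:main}
Let $c$ be tie-free, let the marginals be generic for $c$, and let $\sigma$ be the surplus of the supports of the OT plans. From the total costs \eqref{eq:obs} alone, we have:
\begin{enumerate}[a)]
\item If $\sigma\ge1$, then $c$ is identifiable in $\R^{N\times M}$.
\item If $\sigma=0$, then $\cC$ is finite.
\item If $\sigma<0$, then $\cC$ has dimension exactly $-\sigma$, and $c$ is not isolated in $\cC$.
\end{enumerate}
\end{theorem}

The proof has two parts. We first show that a consistent matrix must have the true potentials at every observation that is redundant for its own plans. We then count the remaining observations. The first part holds for every $c$.

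\begin{lemma}[Shared potentials]\label{lem:shared}
Let $c$ be arbitrary, $\bb$ generic for $c$, and $c'\in\cC$. Let $\bT$ and $\bT'$ be tuples of optimal trees for $c$ and $c'$. Let $J$ index the redundant rows of $P'\coloneqq P_{\bT'}(\bb)$, and put $R'\coloneqq\bigcup_{k\in J}T'_k$. Then
\begin{gather}
Z_{T'_k}^\top c'=Z_{T_k}^\top c\qquad\text{for all }k\in J,\label{eq:shared}\\
\rank P'=\abs{R'}+K-\abs{J}.\label{eq:rank}
\end{gather}
In particular, the potentials agree at all but at most $d$ observations.
\end{lemma}
\begin{proof}
Take $Y_k=[Z_{T'_k}^\top\mid Z_{T_k}^\top c]$ and $v=(c',-1)$. Then $G(\bb)=[P'\mid\alpha]$, and its rank is maximal by genericity. Since $\alpha=P'c'$, we have $G(\bb)v=0$, and $G(\bb)$ has the same redundant rows as $P'$. Lemma~\ref{lem:key} gives \eqref{eq:shared}.

Let $P'_J$ consist of the rows indexed by $J$. The other rows occur in no linear dependence. Hence $\rank P'=\rank P'_J+K-\abs{J}$, and every row of $P'_J$ is redundant in $P'_J$. By genericity, Lemma~\ref{lem:key} also applies to $P'_J$. It shows that $P'_Jh=0$ if and only if $Z_{T'_k}^\top h=0$ for all $k\in J$, that is, if and only if $h$ vanishes on $R'$. Thus $\rank P'_J=\abs{R'}$.
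\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c'\in\cC$, use the notation of Lemma~\ref{lem:shared}, and put $R\coloneqq\bigcup_{k\in J}T_k$. By Lemma~\ref{lem:tiefree} and genericity, the $T_k$ are the supports of the OT plans for $c$.

We claim that $\abs{R}\le\abs{R'}$. The spaces
\[
V\coloneqq\{(Z_{T_k}^\top h)_{k\in J}:h\in\R^d\},\qquad
V'\coloneqq\{(Z_{T'_k}^\top h)_{k\in J}:h\in\R^d\}
\]
have dimensions $\abs{R}$ and $\abs{R'}$, so it suffices to prove $V\subseteq V'$. If $k\in J$ and $e\in T'_k$, then \eqref{eq:path} and \eqref{eq:shared} give
\[
c'_e=\inner{c}{\chi_{T_k,e}} .
\]
The left side does not depend on $k$. As $c$ is tie-free, $\chi_{T_k,e}$ is the same vector $\chi_e$ for all $k\in J$ with $e\in T'_k$. Given $h\in\R^d$, define $h'_e\coloneqq\inner{h}{\chi_e}$ for $e\in R'$, and $h'_e\coloneqq0$ otherwise. For each $k\in J$ we then have $A^\top Z_{T_k}^\top h=h'$ on $T'_k$, which means $Z_{T_k}^\top h=Z_{T'_k}^\top h'$. This proves the claim.

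If $R=E$, the claim gives $R'=E$, and then $c'=c$ by \eqref{eq:max} and \eqref{eq:shared}. So if $c'\ne c$, the set $S\coloneqq E\setminus R$ is nonempty. It meets $T_k$ only for $k\notin J$, whence $K-\abs{J}\ge d-\abs{R}+\sigma$. By \eqref{eq:rank} and the claim,
\begin{equation}\label{eq:count}
c'\ne c\quad\Longrightarrow\quad d\ge\rank P'\ge\abs{R'}+d-\abs{R}+\sigma\ge d+\sigma .
\end{equation}
This proves a). For $\sigma\le0$, it shows that every polyhedron in the decomposition \eqref{eq:pieces} has dimension at most $-\sigma$. This proves b) and the upper bound in c).

Finally, let $\sigma<0$ and let $S$ attain the minimum in \eqref{eq:surplus}. The columns of $P\coloneqq P_{\bT}(\bb)$ indexed by $S$ vanish outside $\abs{S}+\sigma$ rows, so $\dim\ker P\ge-\sigma$. By Lemma~\ref{lem:tiefree}, $c+h$ has the same optimal trees and total costs as $c$ for all small $h\in\ker P$. This completes c).
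\end{proof}

\begin{remark}[Computational complexity]
Given $c$ and $\bb$, the three cases are distinguished by solving $K$ transport problems and $K+1$ bipartite matching problems. Indeed, $\sigma\ge0$ means that the entries can be matched to distinct supports containing them, and $\sigma\ge1$ means that this is possible after deleting any one support. When $c$ is unknown, Theorem~\ref{thm:all}~b) allows the test to be run on a fitted matrix.
\end{remark}

Positive surplus requires $K\ge NM+1$. This number is attained for every cost.

\begin{example}\label{ex:path}
List $E$ as $e_1,\dots,e_d$ so that consecutive entries share a row or a column, and put $e_0\coloneqq e_1$, $e_{d+1}\coloneqq e_d$. For $k\in[d+1]$, the marginals $(A_{e_{k-1}}+A_{e_k})/2$ admit only one plan. By compactness, for all $b^{(k)}$ close to them, every plan charges $e_{k-1}$ and $e_k$. Then $e_k\in T_k\cap T_{k+1}$ for all $k\in[d]$, and so $\sigma=1$.
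\end{example}

For $\sigma=0$, the cost and the supports together do not decide identifiability.

\begin{example}\label{ex:two}
Let $N=M=2$, write $s=\mu_1$ and $t=\nu_1$, and let $e^{i,j}$ denote the matrix units. Then
\[
\OT_{e^{1,1}}=(s+t-1)_+,\qquad \OT_{e^{1,2}}=(s-t)_+ .
\]
Take the tie-free cost $c=e^{1,1}$ and the regions
\[
D_0=\{s+t<1,\ s<t\},\quad D_1=\{s+t>1,\ s>t\},\quad D_2=\{s+t>1,\ s<t\}.
\]
Choose generic marginals, five in $D_0$ and a sixth in $D_1\cup D_2$. The first five supports are $E\setminus\{(1,1)\}$ and the last is $E\setminus\{(2,2)\}$, so $\sigma=0$.

If the sixth pair lies in $D_1$, a positive multiple of $e^{1,2}$ is consistent. Suppose it lies in $D_2$, and let $c'\in\cC$. By Lemma~\ref{lem:shared}, $c'$ has an optimal tree with zero potential at a point of $D_0$. A feasible tree there omits $(1,1)$ or $(1,2)$, so $c'$ is a nonnegative multiple of $e^{1,1}$ or $e^{1,2}$. The sixth value now forces $c'=c$.
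\end{example}

\begin{remark}[Role of the hypotheses]
Repeating every observation in Example~\ref{ex:two} makes the surplus positive without changing $\cC$. So some condition on the marginals is needed. Some condition on $c$ is needed too. For $c=0$ and $2d$ positive pairs of marginals, one can choose optimal trees with positive surplus. Yet $e^{1,1}$ is consistent if $\mu^{(k)}_1+\nu^{(k)}_1<1$ for all $k$.
\end{remark}

\subsection{Identifiability of Arbitrary Cost Matrices}\label{sec:all}

We now allow ties. Say that an entry $e$ is \emph{forced} at observation $k$ if every OT plan for $(c,b^{(k)})$ charges $e$. This notion first settles the scenario of observed potentials, without the enumeration of vertices in \cite[Section~2.3]{GGM}.

\begin{lemma}\label{lem:pot}
Let $c$ and $\bb$ be arbitrary, and let $y^{(k)}$ be an optimal potential for $(c,b^{(k)})$, $k\in[K]$. Then $c$ is the only matrix for which all these potentials are optimal if and only if every entry is forced at some observation.
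\end{lemma}
\begin{proof}
Suppose that every entry is forced, and that the $y^{(k)}$ are also optimal for $c'$. If $e$ is forced at $k$, then $c_e=(A^\top y^{(k)})_e\le c'_e$. So $c\le c'$. An OT plan $\pi'$ for $(c',b^{(k)})$ satisfies
\[
\alpha^{(k)}\le\inner{c}{\pi'}\le\inner{c'}{\pi'}=\alpha^{(k)} .
\]
Thus $\pi'$ is optimal for $c$, and $c=c'$ on its support. This support contains all entries forced at $k$, so $c=c'$.

Conversely, if $e$ is never forced, each observation has an OT plan that avoids $e$. These plans and the $y^{(k)}$ stay optimal when $c_e$ is increased.
\end{proof}

\begin{theorem}\label{thm:all}
Let $c\in\R^{N\times M}$ be arbitrary, and let the marginals be generic for $c$.
\begin{enumerate}[a)]
\item If every entry is forced at $NM+1$ or more observations, then $c$ is identifiable from the total costs.
\item If a consistent matrix $c'$ has unique OT plans whose supports have positive surplus, then $c'=c$.
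\end{enumerate}
\end{theorem}
\begin{proof}
a) Let $c'\in\cC$. The set $J$ of Lemma~\ref{lem:shared} omits at most $d$ observations, so every entry is forced at some $k\in J$. Apply Lemma~\ref{lem:pot} to the observations in $J$.

b) By Lemma~\ref{lem:hall} and genericity, $P'$ has rank $d$ after deleting any row. Hence $J=[K]$, and $c$ and $c'$ share optimal potentials at all observations. Every entry is forced for $c'$, so Lemma~\ref{lem:pot}, applied to $c'$, gives $c=c'$.
\end{proof}

\subsection{Hardness of the Critical Case}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Consider the problem of deciding, for given rational $c$ and $\bb$, whether $c$ is identifiable from the total costs.
\begin{enumerate}[a)]
\item The problem is $\mathsf{coNP}$-complete, even for $N=2$ and $K=NM$.
\item If a polynomial-time algorithm answers correctly whenever $c$ is tie-free, $\bb$ is generic for $c$ and $\sigma=0$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.
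\end{enumerate}
\end{theorem}

We encode a formula by a square piecewise linear system, which has a second solution exactly when the formula is satisfiable. For b), a perturbation must neither destroy that solution nor create a new one far away. The next lemma controls this. In this subsection, $\norm{\cdot}$ is the maximum norm or its operator norm.

\begin{lemma}\label{lem:lip}
For $b,\tilde b\in\cB$, the function $c\mapsto\OT_c(\tilde b)-\OT_c(b)$ is Lipschitz with constant $d\norm{\tilde b-b}_1$.
\end{lemma}
\begin{proof}
Let $c$ be tie-free. The segment $[b,\tilde b]$ is covered by finitely many closed segments, on each of which one tree is optimal. The plans are unique and each $Z_T$ has entries in $\{0,\pm1\}$. So the OT plans at $b$ and $\tilde b$ differ by at most $\norm{\tilde b-b}_1$ in each entry. Their difference is the gradient of the function at $c$. The function is continuous and piecewise linear, and tie-free matrices are dense, so the claim follows.
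\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Non-identifiability is certified by a tuple $\bT$ with $P_{\bT}(\bb)\ge0$ such that $\cC_{\bT}$ contains a point other than $c$. This is checked by maximizing and minimizing each coordinate over $\cC_{\bT}$. Hence the problem is in $\mathsf{coNP}$.

Let $\varphi$ be a formula in conjunctive normal form in $r$ variables, each clause having at most three literals, on distinct variables. We may assume that the all-true assignment does not satisfy $\varphi$; otherwise replace $\varphi$ by a single negative literal. Below, $\poly$ stands for fixed polynomials in the size of $\varphi$.

\emph{Step 1: a piecewise linear system.} For $x\in\R^r$ and a literal $\ell$ on variable $i$, let $\ell(x)=x_i$ if $\ell$ is positive and $\ell(x)=-x_i$ otherwise. Summing over the clauses $C$, put
\[
\rho(x)\coloneqq\sum_C\Bigl(3-2\sum_{\ell\in C}\ell(x)_+\Bigr)_+,\qquad t(x)\coloneqq\min(2,\rho(x)).
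\]
Let $\psi(u)\coloneqq u-\abs{u+1}+\abs{u-1}$. It equals $u+2$, $-u$ and $u-2$ on the three intervals cut out by $\pm1$, and therefore
\begin{equation}\label{eq:psi}
\abs{u-4}\le5\abs{\psi(u)-2}\qquad\text{for all }u\in\R .
\end{equation}
Consider the system
\begin{equation}\label{eq:system}
\psi(x_i)=t(x),\qquad i\in[r].
\end{equation}
Some clause has only negative literals, so $x^0\coloneqq(4,\dots,4)$ is a solution, and $t=2$ within distance $1/8$ of $x^0$. If $\varphi$ is unsatisfiable, then for every $x$ some clause has $\ell(x)\le0$ for all its literals, so $t\equiv2$. If $\xi\in\{\pm1\}^r$ satisfies $\varphi$, then $x^1\coloneqq2\xi$ is a second solution, and $t=0$ within distance $1/8$ of $x^1$.

Express \eqref{eq:system} through affine operations and absolute values, using $u_+=(u+\abs{u})/2$ and $t=2-(2-\rho)_+$. The absolute values occur in three layers, with arguments
\[
x_i,\ x_i+1,\ x_i-1;\qquad 3-2\sum_{\ell\in C}\ell(x)_+;\qquad \rho(x)-2 .
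\]
At $x^0$ and $x^1$ all these arguments are nonzero integers. For each argument introduce two variables $w$ and $z$ and two equations. One is $z=\abs{w}/2$. The other expresses the argument $w$ as an affine function of $x$ and the variables of earlier layers. The equations \eqref{eq:system} then become affine. We obtain $q$ equations in $q$ variables, with $q\le\poly$ and bounded half-integer coefficients.

\emph{Step 2: encoding by total costs.} Let $N=2$ and $M=2q$, with two columns $v^+,v^-$ for each variable $v$. Writing $\delta_j$ for a point mass, we use the following observations:
\[
\begin{array}{l|c|c|c}
\text{one for each}&\mu&\nu&\text{value}\\\hline
\text{column }j&\delta_2&\delta_j&0\\[2pt]
\text{variable }v&\delta_1&\frac12\delta_{v^+}+\frac12\delta_{v^-}&0\\[2pt]
\text{equation }\sum_va_vv=\beta&\delta_1&\norm{a}_1^{-1}\sum_v\bigl((a_v)_+\delta_{v^+}+(-a_v)_+\delta_{v^-}\bigr)&\beta/\norm{a}_1\\[2pt]
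\text{equation }z=\abs{w}/2&(\frac34,\frac14)&\frac14\delta_{w^+}+\frac14\delta_{w^-}+\frac12\delta_{z^+}&0
\end{array}
\]
There are $K=4q=d$ of them. Denote their marginals by $\bb$, their values by $\alpha$, and the total costs of a matrix $c'$ by $F(c')\in\R^d$. The map $F$ is $1$-Lipschitz.

The first two types say that the second row of $c'$ vanishes and that $c'_{1,v^\pm}=\pm v$ for some values of the variables. For such a matrix, the third type expresses the affine equations. In the fourth type, row $2$ sends its mass to a column with the largest first-row cost. The total cost is therefore
\[
\tfrac12z-\tfrac14\max(\abs{w},z)=\tfrac14\min(2z-\abs{w},z).
\]
This vanishes at $z=\abs{w}/2$ and increases in $z$ with slope at least $1/4$.

For $x\in\R^r$, let $c(x)$ be the matrix of this form in which the auxiliary variables are computed exactly from $x$. As there are three layers, $x\mapsto c(x)$ is $\poly$-Lipschitz. Put $c^j\coloneqq c(x^j)$, where $j=1$ is used only if $\varphi$ is satisfiable. Then $F(c^j)=\alpha$, and $c^0$ has half-integer entries. Let $B_j$ be the closed ball of radius $1/8$ about $c^j$. These balls are disjoint.

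\emph{Step 3: error bounds.} We claim that there is $\Lambda=\poly\ge1$ such that:
\begin{enumerate}[(i)]
\item on $B_j$, the map $F$ agrees with an invertible linear map $P_j$, and $\norm{P_j^{-1}}\le\Lambda$;
\item if $\varphi$ is unsatisfiable, then $\norm{c'-c^0}\le\Lambda\norm{F(c')-\alpha}$ for all $c'\in\R^d$;
\item if $\varphi$ is satisfiable, then $\norm{c^1-c^0}\le\Lambda$.
\end{enumerate}
Part (iii) follows from the Lipschitz bound. For the others, put $\eta\coloneqq\norm{F(c')-\alpha}$ and give each variable $v$, including the $x_i$, the value $c'_{1,v^+}$. By the first two types of observation, $c'$ is within $2\eta$ of the matrix with first row $\pm v$ and second row zero. The total costs of that matrix are within $3\eta$ of $\alpha$. So each affine equation holds up to $3\norm{a}_1\eta$, and each equation $z=\abs{w}/2$ holds up to $12\eta$. Propagating these errors through the three layers gives
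\begin{equation}\label{eq:error}
\norm{c'-c(x)}+\max_i\abs{\psi(x_i)-t(x)}\le\poly\cdot\eta .
\end{equation}
If $\varphi$ is unsatisfiable, then $t\equiv2$, and \eqref{eq:psi} and \eqref{eq:error} give $\norm{x-x^0}\le\poly\cdot\eta$. This proves (ii).

For $c'\in B_j$ we have $\psi(x_i)-t(x)=x_i-x^j_i$, so \eqref{eq:error} gives $\norm{c'-c^j}\le\poly\cdot\eta$. To obtain (i), it remains to see that $F$ is linear on $B_j$. The first three types admit only one plan. In the fourth, an OT plan is given by a column that maximizes $c'_{1,\cdot}-c'_{2,\cdot}$ among the three columns involved. At $c^j$ the best column leads by $\abs{w}/2\ge1/2$, so it is a maximizer throughout $B_j$.

\emph{Step 4: perturbation.} Put $\eps\coloneqq1/(40d\Lambda^2)$. Let $\norm{\tilde c-c^0}\le\eps$, and let $\tilde{\bb}\in\cB^K$ satisfy $\norm{\tilde b^{(k)}-b^{(k)}}_1\le\eps$ for all $k$. By Lemma~\ref{lem:lip}, the total costs at $\tilde{\bb}$ are given by $F+D$, where $D$ is $d\eps$-Lipschitz. So $c'$ has the same total costs as $\tilde c$ at $\tilde{\bb}$ if and only if
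\begin{equation}\label{eq:perturbed}
F(c')-F(\tilde c)=D(\tilde c)-D(c').
\end{equation}
By (i), a solution $c'\in B_0$ satisfies $\norm{c'-\tilde c}\le\Lambda d\eps\norm{c'-\tilde c}$. Hence $\tilde c$ is the only solution in $B_0$.

If $\varphi$ is unsatisfiable, then by (ii) every solution satisfies
\[
\norm{c'-\tilde c}\le\eps+\Lambda\bigl(\eps+d\eps\norm{c'-\tilde c}\bigr).
\]
Thus $\norm{c'-\tilde c}\le4\Lambda\eps$ and $\norm{c'-c^0}\le5\Lambda\eps\le1/8$, so $c'=\tilde c$.

If $\varphi$ is satisfiable, consider on $B_1$ the map
\[
\Phi(c')\coloneqq c^1+P_1^{-1}\bigl(F(\tilde c)-\alpha+D(\tilde c)-D(c')\bigr).
\]
It is a contraction, since $\Lambda d\eps<1$. By (iii), $\norm{\Phi(c')-c^1}\le\Lambda(\eps+2d\eps\Lambda)\le1/8$. So $\Phi$ has a fixed point in $B_1$, and this is a second solution of \eqref{eq:perturbed}.

We have shown that $\tilde c$ is identifiable at $\tilde{\bb}$ exactly when $\varphi$ is unsatisfiable. The choice $(\tilde c,\tilde{\bb})=(c^0,\bb)$ proves a).

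\emph{Step 5: generic instances.} Take $\tilde c\coloneqq c^0+\eps(4^{-1},\dots,4^{-d})$. The difference of two distinct path vectors has entries in $\{0,\pm1,\pm2\}$. Its inner product with $c^0$ lies in $\frac12\Z$, and its inner product with $\tilde c-c^0$ has absolute value in $(0,\frac12)$. So $\tilde c$ is tie-free.

Draw the free coordinates of $\bm u\in\cB^K$ independently and uniformly from $\{i/(2^sM):i\in[2^s]\}$, and put $\tilde{\bb}\coloneqq(1-\eps/4)\bb+(\eps/4)\bm u$. Definition~\ref{def:generic} involves at most $2^{\poly}$ polynomials of degree at most $K$. For a suitable $s=\poly$, the Schwartz--Zippel bound shows that $\tilde{\bb}$ is generic for $\tilde c$ with probability at least $2/3$. In that event $\sigma\ge0$ by Theorem~\ref{thm:main}~c), because $\tilde c$ is an isolated solution. Also $\sigma\le K-d=0$. Running the algorithm of b) on $(\tilde c,\tilde{\bb})$ thus decides satisfiability with bounded error.
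\end{proof}

\subsection{Exact Reconstruction in Polynomial Time}\label{sec:alg}

With positive surplus, the search over trees can be avoided. To treat rational and irrational costs together, write a nonzero cost as
\begin{equation}\label{eq:rep}
c=U\theta,\qquad U\in\Z^{d\times m},\quad\rank U=m,\quad\abs{U_{e,s}}\le L,
\end{equation}
where $L$ is an integer and $\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$. Every $c\ne0$ has such a representation: take for $\theta$ a basis of the additive group generated by its entries. The algorithm will be given $L$, but not $U$, $m$ or $\theta$. The precision it needs is measured by
\[
\gamma(H)\coloneqq\min\{\abs{\inner{z}{\theta}}:z\in\Z^m,\ 0<\norm{z}_\infty\le H\}>0 .
\]

\begin{theorem}\label{thm:alg}
There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Let $c$ be as in \eqref{eq:rep}, let $\delta\in(0,1)$, and let $Q$ be an integer with
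\[
\log Q\ge C_0(n^2K^2+nK\log L)+\log(1/\delta).
\]
Put $H\coloneqq(2dKQL)^K$. For all but a fraction $\delta$ of the marginals $\bb\in\cB^K\cap Q^{-1}\Z^{nK}$, the following holds. If some tuple of optimal trees has positive surplus, then from $N,M,\bb,Q,L$ and rational $\eps>0$ and $\tilde\alpha$ with
\[
\norm{\tilde\alpha-\alpha}_2\le\eps\le\gamma(H)/H,
\]
the algorithm computes matrices $W_1,\dots,W_K\in\mathbb Q^{n\times K}$ such that $W_k\alpha$ is an optimal potential for $(c,b^{(k)})$ and
\begin{equation}\label{eq:recon}
c=\max_{k\in[K]}A^\top W_k\alpha .
\end{equation}
\end{theorem}

The first lattice reduction finds the integer relations among the total costs. The second finds the short integer potentials whose values obey these relations. By Lemma~\ref{lem:key}, those potentials all come from the true trees. After that only linear algebra is needed.

We use the following result \cite[Propositions~1.12 and~1.26]{LLL}. Given a basis of a rational lattice of rank $r$, one can compute in polynomial time a basis $v_1,\dots,v_r$ such that $\norm{v_j}_2\le2^{(r-1)/2}\max_{i\le s}\norm{w_i}_2$ for all $j\le s$ and all linearly independent lattice vectors $w_1,\dots,w_s$.

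\begin{lemma}\label{lem:lll}
Let $V\subseteq\R^r$ be spanned by integer vectors of Euclidean norm at most $\lambda\in\mathbb N$. Let $\Gamma$ be a rational matrix with $\norm{\Gamma x}_2\le\norm{x}_2$ on $V$, and with $\norm{\Gamma x}_2>2^r\lambda$ for all $x\in\Z^r\setminus V$ such that $\norm{x}_2\le2^r\lambda$. Then a basis of $V$ consisting of integer vectors can be computed from $\Gamma$ and $\lambda$ in polynomial time.
\end{lemma}
\begin{proof}
Reduce the lattice $\{(x,\Gamma x):x\in\Z^r\}$. It contains $\dim V$ independent vectors of norm at most $\sqrt2\lambda$, so the first $\dim V$ reduced vectors have norm at most $2^r\lambda$. Every lattice vector this short has $x\in V$. Return the $x$-parts of the reduced vectors of norm at most $2^r\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $\lambda_1\coloneqq K(dQL)^d$ and $\lambda_2\coloneqq n^2KL$. For $y=(y^{(1)},\dots,y^{(K)})\in\R^{nK}$, write $a_y(\bb)\coloneqq(\inner{y^{(k)}}{b^{(k)}})_{k}\in\R^K$.

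\emph{Step 1: the exceptional marginals.} For every $\bT$ with positive surplus, select the following nonzero polynomials in $\bb$:
\begin{enumerate}[(i)]
\item for each $k$, a $d\times d$ minor of $P_{\bT}$ that omits row $k$, which exists by Lemma~\ref{lem:hall};
\item for each $y\in\Z^{nK}$ with $\norm{y}_2\le2^{nK}\lambda_2$, a nonzero minor of $[P_{\bT}U\mid a_y]$ of largest size.
\end{enumerate}
Their number is at most
\[
d^{nK}\bigl(K+(2^{nK+1}\lambda_2+1)^{nK}\bigr)=\exp\bigl(O(n^2K^2+nK\log L)\bigr).
\]
Each vanishes on at most a fraction $K/Q$ of the grid $\{0,1/Q,\dots,1\}^{(n-1)K}$ of free coordinates. Since $\binom{Q+N-1}{N-1}\ge(Q+1)^{N-1}/(N-1)!$, the points of $\cB^K$ make up at least a fraction $((N-1)!(M-1)!)^{-K}$ of that grid. For large $C_0$, none of the polynomials vanishes at $\bb$, except for a fraction $\delta$ of the marginals.

Fix a non-exceptional $\bb$ and optimal trees $\bT$ with positive surplus. Then $K\ge d+1$. By (i), $P\coloneqq P_{\bT}(\bb)$ has rank $d$ and all its rows are redundant.

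\emph{Step 2: relations among the total costs.} The rows of $P$ are probability vectors in $Q^{-1}\Z^d$. So $X\coloneqq QPU$ is an integer matrix of rank $m$ with entries bounded by $QL$, and $Q\alpha=X\theta$. By Cramer's rule, $V_1\coloneqq\ker X^\top$ is spanned by integer vectors of norm at most $\lambda_1$.

Take $\Gamma\coloneqq\tilde\alpha^\top/\eps$. For $\omega\in V_1$ we have $\inner{\omega}{\alpha}=0$, so $\abs{\Gamma\omega}\le\norm{\omega}_2$. Let $\omega\in\Z^K\setminus V_1$ with $\norm{\omega}_2\le2^K\lambda_1$. Then $z\coloneqq X^\top\omega$ is a nonzero integer vector with
\[
\norm{z}_\infty\le KQL\,2^K\lambda_1\le H .
\]
Hence $\abs{\inner{\omega}{\alpha}}=\abs{\inner{z}{\theta}}/Q\ge\gamma(H)/Q$, and
\[
\abs{\Gamma\omega}\ge H/Q-\norm{\omega}_2\ge(K-1)2^K\lambda_1>2^K\lambda_1 .
\]
Lemma~\ref{lem:lll} yields an integer matrix $\Omega$ whose rows form a basis of $V_1$. Thus $\ker\Omega=\im(PU)$.

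\emph{Step 3: the space of potentials.} The space
\[
V_2\coloneqq\{(Z_{T_k}^\top Uh)_{k\in[K]}:h\in\R^m\}\subseteq\R^{nK}
\]
is spanned by integer vectors with entries bounded by $nL$, and hence with norm at most $\lambda_2$. Define the integer matrix $\Gamma'$ by
\[
\Gamma'y\coloneqq(2^{nK}\lambda_2+1)\,Q\,\Omega\,a_y(\bb).
\]
For $y=(Z_{T_k}^\top Uh)_k$ we have $a_y(\bb)=PUh$, so $\Gamma'$ vanishes on $V_2$.

Conversely, let $y\in\Z^{nK}$ be such that $\norm{y}_2$ and $\norm{\Gamma'y}_2$ are at most $2^{nK}\lambda_2$. Then the integer vector $Q\Omega a_y(\bb)$ is zero, so $a_y(\bb)=PUh$ for some $h$. Take $Y_k=[Z_{T_k}^\top U\mid y^{(k)}]$ and $v=(h,-1)$ in Lemma~\ref{lem:key}. The matrix $G(\bb)=P[U\mid Uh]$ has maximal rank by (ii), and its rows are redundant because those of $P$ are. Therefore $y^{(k)}=Z_{T_k}^\top Uh$ for all $k$, that is, $y\in V_2$. So Lemma~\ref{lem:lll} computes a basis of $V_2$.

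\emph{Step 4: linear algebra.} As $PU$ is injective, so is the map $y\mapsto a_y(\bb)$ on $V_2$. Compute a rational left inverse $W$ of this map, with blocks $W_1,\dots,W_K$. The vector $(Z_{T_k}^\top c)_k$ lies in $V_2$ and is mapped to $\alpha$. Hence $W_k\alpha=Z_{T_k}^\top c$. The trees cover $E$, so \eqref{eq:max} gives \eqref{eq:recon}.
\end{proof}

\begin{remark}[Computational complexity]
The running time is polynomial in the length of the input, which includes $\log(1/\eps)$. If $c$ is rational with common denominator $q$, we may take $m=1$ and $\gamma(H)=1/q$. Exact total costs then give $c$ exactly.

If $c$ is random with a density bounded by $\kappa_0$ on $[0,1]^d$, then almost surely we may take $U=\mathrm{Id}$ and $L=1$. For each nonzero $z\in\Z^d$ we have $\mathbb P(\abs{\inner{z}{c}}<s)\le2\kappa_0s$. A union bound gives
\[
\gamma(H)\ge\frac{\delta}{2\kappa_0(2H+1)^d}
\]
with probability at least $1-\delta$. So polynomially many bits of $\alpha$ determine the exact formula \eqref{eq:recon}. The required accuracy is nevertheless exponentially fine, and the theorem gives no guarantee under statistical noise.
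\end{remark}

\subsection{Identifiability Under Symmetry of the Cost Matrix}\label{sec:sym}

Let $N=M$, and let $\sym_N^0$ be the space of symmetric matrices with zero diagonal. A rank condition for this class, with observed plans, is given in \cite[Section~2.8]{GGM}. Again the plans can be dispensed with. Say that a tree meets the pair $\{i,j\}$, $i\ne j$, if it contains $(i,j)$ or $(j,i)$. Define $\sigma_{\mathrm{sym}}$ as in \eqref{eq:surplus}, with $S$ ranging over nonempty sets of such pairs.

\begin{theorem}\label{thm:sym}
For almost every $(c,\bb)\in\sym_N^0\times\cB^K$, the following holds. If some tuple $\bT$ of optimal trees has $\sigma_{\mathrm{sym}}(\bT)\ge1$, then $c$ is the only consistent matrix in $\sym_N^0$.
\end{theorem}
\begin{proof}
Write $c=U\theta$, where $\theta\in\R^m$ lists the $m=N(N-1)/2$ entries above the diagonal. For all $\bT,\bT'$, discard the zeros of those minors of $[P_{\bT'}(\bb)U\mid P_{\bT}(\bb)U\theta]$ that are nonzero polynomials in $(\theta,\bb)$. This removes a null set. Put $P\coloneqq P_{\bT}(\bb)$. The proof of Lemma~\ref{lem:hall}, with pairs in place of entries, shows that $PU$ has rank $m$ after deleting any row.

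Let $c'=U\theta'$ be consistent, with optimal trees $\bT'$ and $P'\coloneqq P_{\bT'}(\bb)$. Then $[P'U\mid PU\theta]$ has the same rank as $P'U$. This rank cannot increase when $\theta$ is changed, so $\im(PU)\subseteq\im(P'U)$. Equality follows by comparing dimensions. Thus $P'U$ has rank $m$ and all its rows are redundant. Lemma~\ref{lem:key}, with $Y_k=[Z_{T'_k}^\top U\mid Z_{T_k}^\top c]$ and $v=(\theta',-1)$, shows that $c$ and $c'$ have the same potentials $(f^{(k)},g^{(k)})$ for all $k$. Neither $PU$ nor $P'U$ has a zero column, so both tuples of trees meet every pair. For $i\ne j$ we conclude that
\[
c_{i,j}=\max_k\max\bigl(f^{(k)}_i+g^{(k)}_j,\ f^{(k)}_j+g^{(k)}_i\bigr)=c'_{i,j}.\qedhere
\]
\end{proof}

\section{Statistical Application: Sample Size for Random Marginals}\label{sec:stat}

Let $b^{(1)},b^{(2)},\dots$ be independent draws from an arbitrary density on $\cB$. Following the scenario labels of \cite{GGM}, let $\tau_A$, $\tau_B$ and $\tau_D$ be the least $K$ at which $c$ is identifiable from the total costs, from the potentials, and from the total costs together with the plans, respectively. These times may be infinite. Clearly $\tau_B\le\tau_A$ and $\tau_D\le\tau_A$. For tie-free $c$, let $p(S)$ be the probability that the support of the OT plan meets $S$, and put
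\[
\kappa\coloneqq\max_{\emptyset\ne S\subseteq E}\frac{\abs{S}}{p(S)}\in(0,\infty].
\]

\begin{theorem}\label{thm:stat}
For every density on $\cB$, the following holds.
\begin{enumerate}[a)]
\item If $c$ is tie-free, then $\kappa\le\mathbb E\tau_D\le\mathbb E\tau_A\le2\,\mathbb E\tau_D$. No constant smaller than $2$ is valid for all such costs and densities.
\item If $c$ is tie-free, $\delta\in(0,1)$ and $K\ge8\kappa\log(2NM/\delta)$, then $\mathbb P(\tau_A>K)\le\delta$.
\item For every $c$, we have $\mathbb E\tau_A\le(NM+1)\,\mathbb E\tau_B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Almost surely, every finite subfamily of the marginals is generic for $c$.

a) If $\sigma\ge0$, the plans span $\R^d$ by Lemma~\ref{lem:hall}, so together with the total costs they determine $c$. If $\sigma<0$, the perturbation in the proof of Theorem~\ref{thm:main}~c) preserves both plans and total costs. So $\tau_D$ is the first time at which $\sigma\ge0$. By then each $S$ has been met at least $\abs{S}$ times, which takes $\abs{S}/p(S)$ draws on average. This gives $\mathbb E\tau_D\ge\kappa$.

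Suppose that $\mathbb E\tau_D<\infty$. Restart after time $\tau_D$ and wait until the new observations alone have nonnegative surplus. This second waiting time has the same law as $\tau_D$. At its end each nonempty $S$ has been met at least $2\abs{S}\ge\abs{S}+1$ times. Theorem~\ref{thm:main}~a) gives $\mathbb E\tau_A\le2\,\mathbb E\tau_D$.

For sharpness, take Example~\ref{ex:two} and a density with mass $1-q$ on $D_0$ and mass $q$ on $D_1$. A multiple of $e^{1,2}$ is consistent until two draws have fallen in $D_1$, so $\mathbb E\tau_A\ge2/q$. One draw in $D_1$ and three in $D_0$ give $\sigma\ge0$, so $\mathbb E\tau_D\le1/q+3/(1-q)$. Let $q\to0$.

b) The number of supports that meet $S$ is binomial, with mean
\[
Kp(S)\ge8\abs{S}\log(2d/\delta)\ge2\abs{S}.
\]
By Chernoff's bound, it is at most $\abs{S}$ with probability at most $e^{-Kp(S)/8}\le(\delta/(2d))^{\abs{S}}$. There are at most $d^s$ sets of size $s$. Hence $\mathbb P(\sigma\le0)\le\sum_{s\ge1}(\delta/2)^s\le\delta$, and Theorem~\ref{thm:main}~a) applies otherwise.

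c) By Lemma~\ref{lem:pot}, $\tau_B$ is the first time at which every entry has been forced. Run $d+1$ such rounds in succession and apply Theorem~\ref{thm:all}~a).
\end{proof}

\end{document}
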